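# Convergence rates of regression trees for sparse additive models with dependent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how dependence among the covariates affects the prediction error of CART in sparse additive models. The error is governed by the smoothness, in the relevant variables, of the covariate density with respect to a product measure. If this density is bounded above and below and is Hölder of order $\beta<1$, the worst-case error of pruned CART has exact order $(\log n)^{-1/(1-\beta)}$. If it is Lipschitz with a large constant $M$, the error is polynomial in $n$, with an exponent of exact order $M^{-2}$. In particular, the known $1/\log n$ bound cannot be improved, even with two covariates, no noise and a nearly uniform design. The lower bounds hold for every pruning rule and extend to random forests.

## 1. Introduction

Regression trees grown by CART (Breiman et al., 1984), and the random forests built from them (Breiman, 2001), are among the most widely used methods for prediction from many covariates. Much of their appeal rests on the belief that they find the few relevant covariates automatically. A standard setting in which to examine this belief is the sparse additive model

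$$
Y_i=f(X_i)+\varepsilon_i,\qquad f(x)=\sum_{j\in S}f_j(x_j),\qquad i=1,\dots,n. \tag{1.1}
$$

Here the $(X_i,Y_i)$ are i.i.d., $X_i\in[0,1]^p$, $\mathrm E(\varepsilon_i\mid X_i)=0$, and $S$ is an unknown set of at most $s$ relevant variables.

Scornet et al. (2015) proved consistency under (1.1) for independent uniform covariates. Klusowski and Tian (2024) removed all conditions on the covariates. For components of bounded variation they obtained a mean squared error of order $1/\log n$, even when $p$ grows subexponentially. Polynomial rates were derived by Chi et al. (2022), Mazumder and Wang (2023) and Xu et al. (2026), under additional conditions on the population splitting criterion.

These results leave a wide gap. For fixed $s$, a globally optimized tree converges polynomially whatever the law of the covariates; see Remark 1. To our knowledge, it has remained open whether the logarithmic rate of CART at fixed sparsity is real or an artifact of the analysis. A central difficulty is dependence. An irrelevant covariate that is correlated with a relevant one can win a split (Strobl et al., 2008), and every such split divides the sample.

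In this paper we show that the logarithmic rate is real, and we identify the property of the design that removes it. Let $r$ be the density of the covariates with respect to a measure under which each relevant variable is independent of all the others. Suppose that $r$ is bounded above and below. The worst-case error of pruned CART is then as follows.

| Smoothness of $r$ in the relevant variables | Worst-case error |
|---|---|
| None | $\Theta(1/\log n)$ |
| Hölder of order $0<\beta<1$ | $\Theta\big((\log n)^{-1/(1-\beta)}\big)$ |
| Lipschitz with a large constant $M$ | $n^{-\Theta(1/M^2)}$ |

The upper bounds allow arbitrary dependence among the irrelevant covariates, and they allow CART to split on them. The main step is to show that each such split uses up part of a bounded potential, so that a typical branch contains few of them.

Section 2.1 defines the estimator and states the assumptions, and Section 2.2 proves the upper bounds. The lower bounds are stated in Section 3.1, compared with earlier work in Section 3.2, and proved in Section 3.3. Section 4 concludes. The Appendix analyzes the population version of the algorithm and proves the deviation inequalities.

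## 2. Asymptotic Theory of Pruned CART in Sparse Additive Models

### 2.1. Models and Assumptions

Let $P$ be the law of $(X,Y)$, let $P_n$ be the empirical law, and let $\|\cdot\|$ be the norm of $L_2(P)$. We assume $n,p\ge2$ and put

$$
\lambda=\frac{\log(np)}{n}.
$$

A node is a box $t=\prod_jI_j(t)$. A split of $t$ on variable $k$ has children $t'=t\cap\{x_k\le y\}$ and $t''=t\setminus t'$. Writing $\bar Y_t$ for the average response in $t$, define

$$
\hat G(t',t'')=\Big\{\frac{P_n(t')P_n(t'')}{P_n(t)}\Big\}^{1/2}\,|\bar Y_{t'}-\bar Y_{t''}|, \tag{2.1}
$$

with $\hat G=0$ if a child contains no observation. The square of $\hat G$ is the decrease in training error.

CART starts from $[0,1]^p$ and splits each node so as to maximize $\hat G$ among splits that leave observations on both sides. Ties, including the position of the threshold between two observations, are resolved arbitrarily. It continues until no split is possible, which gives a tree $T_{\max}$.

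A pruning $T$ of $T_{\max}$ is obtained by turning some nodes into leaves. Let $\sharp(T)$ be its number of leaves, and let $\hat f_T$ equal $\bar Y_t$ on each leaf $t$. Pruned CART is $\hat f=\hat f_{\hat T}$, where $\hat T$ minimizes

$$
P_n(Y-\hat f_T)^2+\alpha\lambda\,\sharp(T) \tag{2.2}
$$

over all prunings, for a constant $\alpha>0$.

Fix $s\ge1$, $B>1$, $M>0$ and $0\le\beta\le1$. Let $\mathcal P$ be the class of laws satisfying the following conditions.

**(C1)** Model (1.1) holds with $|Y|\le1$, $|S|\le s$ and $\sum_{j\in S}\mathrm{TV}(f_j)\le1$, where TV denotes total variation on $[0,1]$.

**(C2)** There is a probability measure $Q=\big(\bigotimes_{j\in S}Q_j\big)\otimes Q_{S^c}$ such that $X$ has a density $r:[0,1]^p\to[B^{-1},B]$ with respect to $Q$.

**(C3)** If $x$ and $x'$ differ only in one coordinate $j\in S$, then $|r(x)-r(x')|\le M|x_j-x_j'|^\beta$.

The two unit bounds in (C1) are a choice of scale. The measures $Q_j$ and $Q_{S^c}$ are arbitrary and may be discrete. No smoothness is required in the irrelevant variables.

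**Example 1** (Bounded densities). If $X$ has a Lebesgue density between $B^{-1}$ and $B$, then (C2) and (C3) hold with $\beta=0$ and $M=B$.

**Example 2** (Markov random fields). Let $X$ have density proportional to $\exp\{\sum_{k<l}\vartheta_{kl}x_kx_l\}$ with respect to a product of probability measures $\mu_k$, and put $\vartheta_{lk}=\vartheta_{kl}$. Suppose that $\sum_{l\ne j}|\vartheta_{jl}|\le\bar\vartheta$ for each $j\in S$. Take $Q_j=\mu_j$, and let $Q_{S^c}$ be the law of $X_{S^c}$. Then $r$ is the conditional density of $X_S$, and $\log r$ is $\bar\vartheta$-Lipschitz in each relevant variable. Hence (C2) and (C3) hold with $\beta=1$, $B=e^{s\bar\vartheta}$ and $M=\bar\vartheta B$, for every $p$. This covers Ising models, truncated Gaussian designs and Markov chains of this form.

We need some population quantities. Let $P_t$ and $Q_t$ be the laws conditioned on $X\in t$, and let $\mathrm E_t$, $\mathrm{Var}_t$ and $\mathrm{Cov}_t$ refer to $P_t$. By (C2), the laws of $X$ satisfy

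$$
B^{-2}Q_t\le P_t\le B^2Q_t. \tag{2.3}
$$

Define $G$ by (2.1), with $P$ and conditional means in place of $P_n$ and averages. Then

$$
\frac{G(t',t'')}{P(t)^{1/2}}=\frac{|\mathrm{Cov}_t(f,1_{t'})|}{\{P_t(t')P_t(t'')\}^{1/2}}. \tag{2.4}
$$

Let $D(t)$ be the supremum of (2.4) over all splits of $t$, and let $R(t)=\mathrm{Var}_t(f)$. A split is *weakly greedy* if (2.4) is at least $D(t)/2$.

### 2.2. Rates of Convergence of Pruned CART

**Theorem 2.1.** *Suppose that $\lambda\le1/2$ and $\alpha\ge\alpha_0$, where $\alpha_0$ is an absolute constant.*

*(i) If $0\le\beta<1$, there is $C=C(s,B,M,\beta,\alpha)$ such that*

$$
\sup_{\mathcal P}\mathrm E\|\hat f-f\|^2\le C\{\log(1/\lambda)\}^{-1/(1-\beta)}.
$$

*(ii) If $\beta=1$ and $M\ge1$, there are $c=c(s,B)>0$ and $C=C(s,B,\alpha)$ such that*

$$
\sup_{\mathcal P}\mathrm E\|\hat f-f\|^2\le C\lambda^{c/M^2}.
$$

The estimator uses no knowledge of $s$, $B$, $M$ or $\beta$.

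**Proof.** Since $\|\hat f-f\|^2\le4$, we may assume that $\lambda$ is sufficiently small. Let $\mathcal G_L$ be the set of functions with values in $[-1,1]$ that are constant on the leaves of some tree with at most $L$ leaves. By Lemma A.4(a), with probability at least $1-1/n$,

$$
|(P_n-P)\ell|\le C_0\{(L\lambda\,P\ell^2)^{1/2}+L\lambda\} \tag{2.5}
$$

for all $L\ge1$, all $g\in\mathcal G_L$ and all $\ell\in\{g,\ Yg,\ (Y-g)^2-(Y-f)^2\}$. The exceptional event adds at most $4/n$ to the risk, so we fix a sample satisfying (2.5).

*Step 1: an oracle inequality.* For $\ell=(Y-g)^2-(Y-f)^2$ we have $P\ell=\|g-f\|^2$ and $P\ell^2\le16P\ell$. Thus

$$
|(P_n-P)\ell|\le \tfrac12P\ell+\alpha_0L\lambda,\qquad \alpha_0=8C_0^2+C_0 .
$$

Apply this to $\hat f$, and to the function equal to $\mathrm E_tf$ on each leaf $t$ of a pruning $T$. The minimality of $\hat T$ in (2.2) gives

$$
\|\hat f-f\|^2\le3\sum_{t\text{ leaf of }T}P(t)R(t)+4\alpha\lambda\,\sharp(T). \tag{2.6}
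$$

*Step 2: large nodes have weakly greedy splits.* Put $\tau=\lambda^{1/7}$ and $K=\log(1/\tau)$. Call a node $t$ of $T_{\max}$ *regular* if $Q(t)\ge\tau$ and if $R\ge\tau$ at $t$ and at all its ancestors. We show, by induction on the depth $k$, that CART splits every regular node and that the split is weakly greedy.

By the induction hypothesis and (A.2), both children of every ancestor of $t$ have conditional probability at least $\tau^2$. Hence $\tau/B\le P(t)\le(1-\tau^2)^k$, and so $k+2\le C\tau^{-3}$. For any split of $t$, the indicators of the children belong to $\mathcal G_{k+2}$. Therefore (2.5) and Lemma A.5 give

$$
|\hat G-G|\le C(\tau^{-3}\lambda)^{1/2}=C\tau^2
$$

for all splits of $t$. On the other hand, (A.2) gives $\sup G=P(t)^{1/2}D(t)\ge2B^{-1/2}\tau^{3/2}$. The claim follows when $\tau$ is small.

*Step 3: a comparison tree.* Choose $0<h_0<\dots<h_{I-1}<1\le h_I$ and $u_0,\dots,u_{I-1}>0$ such that

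$$
h_0^2\ge\tau,\qquad\sum_{i<I}\{u_i+\log(B^2h_0^{-4})\}\le K. \tag{2.7}
$$

Follow each branch of $T_{\max}$ in stages, starting stage $0$ at the root. If stage $i<I$ starts at $t_0$, it runs until the first node $t$, possibly $t_0$ itself, at which

$$
R(t)\le h_i^2\qquad\text{or}\qquad Q(t)<e^{-u_i}Q(t_0).
$$

In the first case $t$ becomes a leaf. Otherwise stage $i+1$ starts at $t$. A node that starts stage $I$ becomes a leaf at once.

By (A.2) and (2.3), a weakly greedy split of a node with $R>h_0^2$ leaves each child at least a fraction $h_0^4/B^2$ of the $Q$-mass. Induction, (2.7) and Step 2 now show that every node which this procedure needs to split is regular. The procedure therefore defines a pruning $T^\circ$, all of whose splits are weakly greedy.

Each leaf of $T^\circ$ has probability at least $\tau^3/B$, so $\lambda\,\sharp(T^\circ)\le B\tau^4$. A leaf created in stage $i$ has $R\le h_i^2$. Lemma A.3, applied at each node where stage $i$ starts, bounds the $Q$-mass that reaches stage $i+1$. Hence (2.6) yields

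$$
\|\hat f-f\|^2\le C\Big[\tau^4+h_0^2+\sum_{i<I}h_{i+1}^2\Big\{\exp\Big(-\frac{c\,u_ih_i^{2-2\beta}}{M^2}\Big)+h_i^{-6}e^{-cu_i}\Big\}\Big], \tag{2.8}
$$

where $c=c(s,B)$ and $C=C(s,B,\alpha)$.

*Step 4: choice of the stages.* For $\beta<1$, take

$$
h_i=2^iK^{-1/(2-2\beta)},\qquad u_i=c_\beta K2^{-i(1-\beta)},\qquad c_\beta=(1-2^{\beta-1})/2,
$$

and let $I$ be the first index with $h_I\ge1$. Then $\sum_i u_i\le K/2$ and $I=O(\log K)$, so (2.7) holds for large $K$. For $i<I$ we have

$$
u_ih_i^{2-2\beta}=c_\beta2^{i(1-\beta)},\qquad u_i\ge c_\beta K^{1/2}.
$$

The sum in (2.8) is thus at most

$$
4h_0^2\sum_{i\ge0}4^i\exp\{-cc_\beta 2^{i(1-\beta)}/M^2\}+4Ih_0^{-6}\exp(-cc_\beta K^{1/2})=O(h_0^2).
$$

Since $h_0^2=K^{-1/(1-\beta)}$, this proves (i).

For $\beta=1$, take $I=1$, $h_1=1$, $u_0=K/2$ and $h_0=e^{-c'K}$, with $c'=\min(1/16,c/24)$. Then (2.7) holds for large $K$, and (2.8) is at most $C\{e^{-2c'K}+e^{-cK/(2M^2)}\}$. This proves (ii). $\square$

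**Remark 1.** If (2.2) is minimized over all trees, then (2.6) holds for every tree $T$. Under (C1) alone, some tree with $O(\epsilon^{-s})$ leaves approximates $f$ to within $\epsilon$ in $L_2(P)$. The globally optimized tree therefore has error $O(\lambda^{2/(s+2)})$ for every law of $X$. The slow rates of the next section are caused by greedy splitting.

## 3. Analysis of the Worst Case

### 3.1. Lower bounds for trees and forests

By a *forest* we mean an equally weighted average $\tilde f$ of a fixed number of trees, each built as follows.

- It is grown on a subsample of a fixed size $n'\le n$, drawn without replacement and independently of the data.
- At each node it maximizes (2.1) over a set of at least two candidate variables, chosen in any way.
- It is pruned by an arbitrary rule, which may even use knowledge of $f$.

A single CART tree with any stopping or pruning rule is a special case.

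**Theorem 3.1.** *Let $\tilde f$ be a forest and let $p\ge2$.*

*(i) If $0\le\beta<1$, there is $c=c(B,M,\beta)>0$ such that, for all large $n$,*

$$
\sup_{\mathcal P}\mathrm E\|\tilde f-f\|^2\ge c(\log n)^{-1/(1-\beta)}.
$$

*(ii) If $\beta=1$ and $M\ge M_0(B)$, there are $c=c(B)>0$ and an absolute constant $C$ such that*

$$
\sup_{\mathcal P}\mathrm E\|\tilde f-f\|^2\ge cM^{-2}n^{-C/M^2}.
$$

*Both bounds hold with the supremum restricted to laws having $S=\{1\}$ and $Y=f(X)$.*

If $\log p\le n^{1-\xi}$ for some $\xi>0$, then $\log(1/\lambda)\asymp\log n$. Theorems 2.1 and 3.1 then give the table in Section 1.

**Remark 2.** Increasing transformations of a coordinate preserve the CART splits and total variation. Taking $\beta=0$ in the construction below and transforming $Q_1$ to the uniform law gives the following statement. For every $\eta>0$ and all large $n$, there are a density on $[0,1]^2$ with values in $[1-\eta,1+\eta]$ and a function $f(x_1)$ of total variation at most one for which every pruning of CART has error at least $c(\eta)/\log n$.

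**Remark 3.** Noise does not remove the logarithmic barrier. Fix any centered law on $[-1/16,1/16]$, and require the errors to have this law and to be independent of $X$. For $\beta<1$ the worst-case error is still at least

$$
c(\log n)^{-(1+\beta)/(1-\beta)}(\log\log n)^{-2}.
$$

This is also proved in Section 3.3.

### 3.2. Comparisons with existing results

Klusowski and Tian (2024) bound the excess training error of a tree of depth $k$ by $\{\sum_j\mathrm{TV}(f_j)\}^2/(k+3)$, which leads to the rate $1/\log n$. Tan et al. (2022) prove a lower bound of order $n^{-2/(s+2)}$ for a broad class of trees, but this is polynomial when $s$ is fixed. Theorem 3.1 shows that $1/\log n$ is already sharp for $s=1$ and $p=2$. Theorem 2.1 improves on that rate for every $\beta>0$, with no additional smoothness of $f$.

Chi et al. (2022) and Mazumder and Wang (2023) assume sufficient impurity decrease, that is, $D(t)^2\ge cR(t)$ on every box. No uniform constant of this kind exists under (C1), even for uniform covariates. For the indicator of a central interval of length $w$, the ratio $D^2/R$ at the root is of order $w$. Xu et al. (2026) obtain pointwise rates in high dimensions under a condition requiring the split signals of relevant variables to dominate those of irrelevant ones. Theorem 2.1 needs neither condition.

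Other negative results for greedy trees rely on interactions. Tan et al. (2024) use nonadditive Boolean functions. Biau et al. (2008) give a nonadditive example in which stripes keep the greedy rule away from a checkerboard. Our example also keeps the rule occupied elsewhere, but its regression function is univariate and the distraction comes entirely from the design. The stopped 4-adic random walk in the construction goes back to Kahane (1969).

Several ingredients of the upper bound are known. Inequalities like (2.6) appear in Gey and Nédélec (2005), and Lemma A.1 is a population form of Lemma 4.1 of Klusowski and Tian (2024). In linear models, Tropp (2004) showed that a greedy method can select an irrelevant variable only if its regression on the relevant ones has $L_1$ norm at least one. Ing (2020) analyzes greedy selection by combining an $L_1$ bound on population regression coefficients with a minimum eigenvalue condition. Lemma A.2 uses these ingredients within a node, with total variation as the $L_1$ norm and with an eigenvalue inequality of the kind in Stone (1985). The new step is to convert them into a decrease of a bounded potential, which limits the number of misleading splits.

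### 3.3. Proof of Theorem 3.1

The theorem follows from the next proposition, in which all constants are absolute.

**Proposition 3.1.** *There is a constant $C_*$ with the following property. Let $m$ be an odd positive integer, $N\ge m^2$, $0\le\sigma\le1/16$ and*

$$
C_*\Big\{\frac1m+(1+m\sigma)\frac{\log N}{N^{1/2}}\Big\}\le\eta\le\frac12. \tag{3.1}
$$

*Fix a centered error law on $[-\sigma,\sigma]$ and an integer $n\ge1$. There is a model with these errors, independent of $X$, which satisfies (C1) with $S=\{1\}$ and has a density $r$ as in (C2) with*

$$
|r-1|\le\eta,\qquad|\partial r/\partial x_1|\le\pi m\eta, \tag{3.2}
$$

*such that every forest with subsample size $n$ obeys*

$$
\mathrm E\|\tilde f-f\|^2\ge cN^{-1}n^{-C/(m\eta)^2}. \tag{3.3}
$$

To deduce the theorem, note that the right side of (3.3) only increases when $n$ is replaced by $n'\le n$. By (3.2), condition (C2) holds if $\eta\le\eta_B:=\min(1/2,1-1/B)$, and (C3) holds if $\pi\eta m^\beta\le M$.

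For (i), let $m$ be the least odd integer above $(\log n)^{1/(2-2\beta)}$, and take $\eta=\min(\eta_B,Mm^{-\beta}/\pi)$, $\sigma=0$ and $N=m^2$. Then (3.1) holds for large $n$, and $(m\eta)^2\asymp\log n$. Thus (3.3) gives (i). For Remark 3, keep $m$ and $\eta$ and take $N=C_1(m/\eta)^2\log^2m$, with $C_1$ large.

For (ii), take $\eta=\eta_B$ and $\sigma=0$. Let $m$ be the largest odd integer not exceeding $M/(\pi\eta_B)$, and let $N=m^2$. For large $M$, (3.1) holds and $m\eta\ge M/(2\pi)$, so (3.3) gives (ii).

**Proof of Proposition 3.1.** We treat $p=2$. For larger $p$, set $X_2=\dots=X_p$. Every candidate set then contains a copy of $X_2$, and the argument is unchanged on the support of $X$. By (3.1), $m$ and $N$ exceed any given absolute constant once $C_*$ is large.

*Step 1: the model.* Let $Q_1$ have density $(\pi/2)\sin\pi y$, and let $Q_2$ be uniform. Put $\psi(y)=\cos m\pi y$ and $a=1/(4m)$. Let $A$ be the interval centered at $1/2$ with $Q_1(A)=w:=1/(3200N)$. Define

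$$
f(x)=a\psi(x_1)+\tfrac14 1_A(x_1),\qquad r(x)=1+v(x_2)\psi(x_1),
$$

where $v$ is constructed below and satisfies $|v|\le\eta$. Then (C1) and (3.2) hold. Since $\psi$ is odd about $1/2$, the function $r$ is a density, $X_2$ is uniform, and $P(X_1\in A\mid X_2)=w$.

Put $n_k=n4^{-k}$. Let $k_*$ be the largest $k\ge0$ with $n_k\ge N$, or $0$ if there is none, so that $n_{k_*}<4N$. For $1\le k\le k_*$ set

$$
e_k=\frac1m+(1+m\sigma)\frac{\log n_k}{n_k^{1/2}}.
$$

Let $b$ be a large absolute constant, to be fixed in Step 4. If $C_*$ is large in terms of $b$, then (3.1) and summation of a geometrically decaying series give

$$
\frac bm\le\frac\eta{128},\qquad b\max_ke_k\le\frac{\eta}{128},\qquad b\sum_k\Big(e_k-\frac1m\Big)\le\frac\eta8. \tag{3.4}
$$

Call $(i4^{-k},(i+1)4^{-k}]$ an interval of level $k$. Let $\chi_k$ take the values $-1,1,1,-1$ on the four quarters of each such interval. Under Lebesgue measure the $\chi_k$ are independent random signs. Define

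$$
v_k=b\sum_{l=1}^ke_l\chi_l,\qquad v=b\sum_{k=1}^{k_*}e_k\chi_k\,1\Big\{\max_{l<k}|v_l|\le\eta/2\Big\}, \tag{3.5}
$$

with $v_0=0$. By (3.4), $|v|\le\eta$.

*Step 2: a set on which the walk does not stop.* Let $L=\lfloor m\eta/(8b)\rfloor\ge16$ and $\Sigma_k=\chi_1+\dots+\chi_k$. Put

$$
\Gamma=\{z:\ |\Sigma_k(z)|<L\text{ for all }k\le k_*\}.
$$

The process $\cos\{\pi\Sigma_k/(2L)\}/\cos^k\{\pi/(2L)\}$, set to zero once $|\Sigma_k|$ reaches $L$, is a martingale with mean one. Hence the Lebesgue measure of $\Gamma$ satisfies

$$
|\Gamma|\ge\cos^{k_*}\{\pi/(2L)\}\ge n^{-C/(m\eta)^2}. \tag{3.6}
$$

On $\Gamma$ we have $|v_k|\le\eta/4$ for all $k\le k_*$, by (3.4).

Fix $z\in\Gamma$. A *strip of order $k$* is a box $[0,1]\times J$ with $z\in J$ and $4^{1-k}\le|J|<4^{2-k}$. The root is a strip of order one.

The function $\chi_l$ jumps only at odd multiples of $4^{-l-1}$, so no two of the $\chi_l$ jump at the same point. For $l<k$, the jumps of $v_l$ therefore have size at most $\eta/64$ and occur at multiples of $4^{-k}$. The interval $J$ contains at most $16$ such points, so $|v_l|\le\eta/2$ on $J$. Thus the $k$th indicator in (3.5) equals one throughout any strip of order $k\le k_*$.

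*Step 3: population splits of a strip.* Let $t=[0,1]\times J$ be a strip of order $k\le k_*$. Write $G^\circ$ and $\hat G^\circ$ for the criteria computed from the response $Y^\circ=a\psi(X_1)+\varepsilon$.

Consider first a split on $x_1$ at $y$. Put $E=[0,y]$ and $F=Q_1(E)$, so that $\sin\pi y=2\{F(1-F)\}^{1/2}$. For $y\le1/2$ and any integer $l\ge1$, the second mean value theorem gives

$$
\Big|\int_E\cos(l\pi u)\,dQ_1(u)\Big|\le\frac{\sin\pi y}{l}.
$$

By symmetry, $|\int\cos(l\pi u)\,dQ_1(u)|\le2/l$, and for every $y$,

$$
|\mathrm{Cov}_{Q_1}(\cos l\pi X_1,1_E)|\le\frac4l\{F(1-F)\}^{1/2}. \tag{3.7}
$$

Since $\psi^2(y)=(1+\cos2m\pi y)/2$, we also have $\gamma:=\int\psi^2dQ_1\ge1/3$.

Under $P_t$, the law of $X_1$ is $(1+\bar v\psi)Q_1$, where $\bar v$ is the mean of $v$ on $J$. Therefore

$$
\mathrm{Cov}_t(\psi,1_E)=(1-\bar v^2\gamma)\,\mathrm{Cov}_{Q_1}(\psi,1_E)+\bar v\,\mathrm{Cov}_{Q_1}(\psi^2,1_E).
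$$

Moreover, $P_t(E)P_t(E^c)\ge F(1-F)/4$. By (3.7) and (2.4),

$$
G^\circ\le9|J|^{1/2}a/m\le36\cdot2^{-k}ae_k\qquad\text{for every split on }x_1. \tag{3.8}
$$

Now consider splits on $x_2$. Up to endpoints, $J$ contains three consecutive intervals of level $k$. Let $\Delta$ be the middle one. We have $\mathrm E(Y^\circ\mid X_2)=a\gamma v(X_2)$. All terms of (3.5) except the $k$th are orthogonal to $\chi_k1_\Delta$, and so are the constants. By Step 2,

$$
\mathrm{Cov}_t(Y^\circ,\chi_k1_\Delta)=a\gamma be_k4^{-k}/|J|\ge abe_k/48.
$$

The function $\chi_k1_\Delta$ has four jumps, of total size $6$. A split at one of these four points therefore has $|\mathrm{Cov}_t(Y^\circ,1_{t'})|\ge abe_k/288$. For this split,

$$
G^\circ\ge2^{-k}abe_k/72, \tag{3.9}
$$

and both children have probability at least $4^{-k}$.

*Step 4: empirical splits of a strip.* All strips of order $k$ lie in $H_k=\{x:|x_2-z|\le4^{2-k}\}$, and $nP(H_k)\le32n_k$. Apply Lemma A.4(b) to $H_k$ with $\nu=n_k$, taking for $W$ each of $1$, $Y^\circ/(a+\sigma)$ and $1_A(X_1)$. With probability at least $1-\sum_kn_k^{-1}\ge0.99$, the following hold for every $1\le k\le k_*$.

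1. For all splits of all strips of order $k$, Lemma A.5 gives $|\hat G^\circ-G^\circ|\le C(a+\sigma)2^{-k}(\log n_k/n_k)^{1/2}$.
2. Every rectangle in $H_k$ with probability at least $4^{-k}/2$ has empirical probability at least $4^{-k}/4$.
3. $P_n(H_k\cap\{x_1\in A\})\le C4^{-k}(w+\log n_k/n_k)$.

Take any split on $x_1$, or the split in (3.9). Every child that meets $\{x_1\in A\}$ has probability at least $4^{-k}/2$. For a split on $x_1$, this is because such a child contains the entire part of the strip on one side of $A$. The criterion (2.1) is a seminorm of the response vector, so items 2 and 3 give

$$
|\hat G-\hat G^\circ|\le\sum_{u\in\{t',t''\}}\frac{P_n(u\cap\{x_1\in A\})}{P_n(u)^{1/2}}\le C2^{-k}\Big(w+\frac{\log n_k}{n_k}\Big),
$$

with $0/0=0$. Since $w\le m^{-2}$ and $n_k\ge m^2$, this and item 1 yield

$$
|\hat G-G^\circ|\le C_2\,2^{-k}ae_k,
$$

where $C_2$ does not depend on $b$. Fix $b>72(36+2C_2)$. By (3.8) and (3.9), every strip of order at most $k_*$ that occurs as a node is split on $x_2$.

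*Step 5: the prediction error.* Let $x=(x_1,z)$ with $x_1\in A$. On the event of Step 4, the branch containing $x$ consists of strips until it enters the set $\{|x_2-z|\le4^{1-k_*}\}$. By items 2 and 3, at most one percent of the observations in a strip of order at most $k_*$ have $X_1\in A$.

The expected number of observations with $X_1\in A$ and $|X_2-z|\le4^{1-k_*}$ is at most $8wn_{k_*}\le0.01$. Thus, with probability at least $0.98$, every node containing $x$ has average response at most $a+\sigma+1/400$.

Whatever the pruning, the expected prediction of each tree at $x$ is therefore at most

$$
a+\sigma+1/400+0.02\le1/8 .
$$

The same bound holds for the forest. Since $f(x)\ge1/4-a\ge3/16$, Jensen's inequality gives $\mathrm E\{\tilde f(x)-f(x)\}^2\ge1/256$. The set $A\times\Gamma$ has probability $w|\Gamma|$. Integrating over it and using (3.6) proves (3.3). $\square$

## 4. Conclusions

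In sparse additive models, the usual assumption of a bounded design density does not give CART a polynomial rate. On the Hölder scale, the transition to polynomial convergence occurs exactly at Lipschitz dependence on the relevant variables. Even there, the exponent deteriorates like $M^{-2}$. Pruning and averaging cannot avoid these limits, while globally optimized trees are unaffected by them.

Our lower bounds are worst-case statements. The unfavorable law depends on the sample size and is irregular in the irrelevant variable, and for $\beta>0$ it uses a nonuniform marginal. We have not determined the constant in the Lipschitz exponent, nor the exact power of $\log n$ when $\beta>0$ and a nondegenerate error law is prescribed. Designs with unbounded density ratios, such as untruncated Gaussian designs, also remain to be studied.

## Appendix

### A.1. Analysis of the Population Tree

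In this section (C1)–(C3) hold, all boxes have positive probability, and $c$ and $C$ depend only on $s$ and $B$.

**Lemma A.1.** *For every box $t$, every $j$ and every function $g$ of bounded variation on $[0,1]$,*

$$
|\mathrm{Cov}_t(f,g(X_j))|\le\tfrac12D(t)\,\mathrm{TV}(g). \tag{A.1}
$$

*Moreover, if $t'$ and $t''$ are the children of a weakly greedy split, then*

$$
R(t)\le D(t)/2,\qquad\min\{P_t(t'),P_t(t'')\}\ge R(t)^2. \tag{A.2}
$$

**Proof.** By (2.4), $|\mathrm{Cov}_t(f,1\{X_j>y\})|\le D(t)/2$. Taking limits gives the same bound for closed half-lines. A nondecreasing $g$ equals $g(0)+\int_{g(0)}^{g(1)}1\{g>u\}\,du$, so (A.1) follows from the Jordan decomposition. Taking $g=f_j$ and summing over $j$ gives $R(t)\le D(t)/2$.

The oscillation of $f$ is at most one, so (2.4) is at most $\{P_t(t')P_t(t'')\}^{1/2}$. For a weakly greedy split it is at least $D(t)/2\ge R(t)$. This gives the last inequality. $\square$

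Fix $0<h\le1$. Let $V_k(t)$ be the variation of $f_k$ on $I_k(t)$, with $f_k=0$ for $k\notin S$. A split of $t$ on variable $k$ is a *proxy split* if

$$
V_k(t)\le h^2/(2B^3),
$$

and a *direct split* otherwise. Every split on an irrelevant variable is a proxy split.

We now define the potential. Put $m=\lceil1/h\rceil$, $\omega=Mh^\beta$ and $\bar y=\lfloor my\rfloor/m$. Let $U$ be independent of $X$, equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,m\}$. For $j\in S$ set

$$
(\xi_j,\xi_j')=\begin{cases}(X_j,\bar X_j),&U=0,\\ \big(U/m,\ (U-1)/m\big),&U\ge1.\end{cases}
$$

Then $|\xi_j-\xi_j'|\le h$. Write $r(y,X_{-j})$ for the value of $r$ at $X$ with its $j$th coordinate replaced by $y$, and let

$$
W_j=\Big(r(\xi_j,X_{-j}),\ \frac{r(\xi_j,X_{-j})-r(\xi_j',X_{-j})}{\omega}\Big)\in\mathbb R^2.
$$

Let $\mathrm E_t^*$ denote expectation when $X\sim Q_t$, and let $\|\cdot\|_*$ be the corresponding $L_2$ norm. Define

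$$
\Phi(t)=\sum_{j\in S}\mathrm E_t^*\big|W_j-\mathrm E_t^*(W_j\mid X_j,U)\big|^2.
$$

By (C2) and (C3), $0\le\Phi(t)\le\bar\Phi:=s(B^2+1)$.

**Lemma A.2.** *For every split with $\theta=Q_t(t')\in(0,1)$,*

$$
\Phi(t)-\theta\Phi(t')-(1-\theta)\Phi(t'')\ge0. \tag{A.3}
$$

*If $R(t)>h^2$ and the split is a weakly greedy proxy split, the left side is at least $\kappa:=c\,h^{2-2\beta}/M^2$.*

**Proof.** Each term of $\Phi$ is a minimal mean squared prediction error. It cannot increase when the predictor may also use $1_{t'}$. This proves (A.3) term by term.

For the second claim, let $k$ be the split variable and let $S'=S\setminus\{k\}$. This set is nonempty, since otherwise $R(t)\le V_k(t)^2\le h^2$. Put

$$
\phi=\frac{1_{t'}-\theta}{\{\theta(1-\theta)\}^{1/2}},\qquad\zeta_j=\mathrm E_t^*(\phi W_j\mid X_j,U),\qquad Z=\sum_{j\in S'}\|\zeta_j\|_*.
$$

Under $Q_t$, the two-valued variable $\phi$ has mean zero and variance one. For $j\in S'$ it is independent of $(X_j,U)$, and hence

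$$
\mathrm E_t^*(W_j\mid X_j,U,\phi)=\mathrm E_t^*(W_j\mid X_j,U)+\zeta_j\phi .
$$

The left side of (A.3) is therefore at least $\sum_{j\in S'}\|\zeta_j\|_*^2\ge Z^2/s$. It remains to prove that $Z\ge ch/\omega$.

Let $g=\sum_{j\in S'}g_j(X_j)$ be the projection of $\phi$, in $L_2(P_t)$, onto the additive functions of $X_{S'}$. This subspace is closed, by (2.3) and independence under $Q_t$. We center all but one of the $g_j$ under $Q_t$, so that the components are orthogonal in $L_2(Q_t)$.

Weak greediness, (2.3) and (2.4) give $|\mathrm{Cov}_t(f,\phi)|\ge D(t)/(2B^2)$. Since $h^2<R(t)\le D(t)/2$,

$$
|\mathrm{Cov}_t(f,\phi-g)|=|\mathrm{Cov}_t(f_k,\phi-g)|\le BV_k(t)\le D(t)/(4B^2).
$$

Consequently,

$$
|\mathrm{Cov}_t(f,g)|\ge D(t)/(4B^2). \tag{A.4}
$$

We next bound the same covariance from above. For $j\in S'$ and $y\in[0,1]$, let

$$
\rho_j(y)=\mathrm E_t^*r(y,X_{-j}),\qquad\delta_j(y)=\mathrm E_t^*\{\phi\,r(y,X_{-j})\},\qquad\gamma_j(y)=\mathrm E_t^*\{(g-g_j)\,r(y,X_{-j})\}.
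$$

Then $B^{-1}\le\rho_j\le B$ and $\mathrm E_t(\phi\mid X_j)=\delta_j(X_j)/\rho_j(X_j)$. Also,

$$
\zeta_j=\big(\delta_j(\xi_j),\ \{\delta_j(\xi_j)-\delta_j(\xi_j')\}/\omega\big).
$$

The normal equation $\mathrm E_t(\phi-g\mid X_j)=0$ reads

$$
g_j=(\delta_j-\gamma_j)/\rho_j, \tag{A.5}
$$

and we use this formula to define $g_j$ on all of $[0,1]$.

Let $\Lambda=\sum_{j\in S'}\|g_j(X_j)\|_*$. Orthogonality, (2.3) and the bound $\|\delta_j(X_j)\|_*\le\sqrt2\|\zeta_j\|_*$ yield

$$
\Lambda^2\le C\,\mathrm E_tg^2=C\sum_{j\in S'}\mathrm E_t(g_j\phi)=C\sum_{j\in S'}\mathrm E_t(g_j\delta_j/\rho_j)\le C\Lambda Z.
$$

Thus $\Lambda\le CZ$. By (C2) and (C3),

$$
|\rho_j(\xi_j)-\rho_j(\xi_j')|\le\omega,\qquad|\gamma_j|\le B\Lambda,\qquad|\gamma_j(\xi_j)-\gamma_j(\xi_j')|\le\omega\Lambda.
$$

Inserting these bounds in (A.5) gives $|g_j(\xi_j)-g_j(\xi_j')|\le C\omega(|\zeta_j|+\Lambda)$. Therefore

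$$
\|g_j(\xi_j)-g_j(\xi_j')\|_*\le C\omega Z .
$$

Let $\bar g_j(y)=g_j(\bar y)$. Restricting the last inequality to $\{U\ge1\}$ and to $\{U=0\}$ gives, respectively,

$$
\mathrm{TV}(\bar g_j)\le Cm\omega Z,\qquad\{\mathrm E_t(g_j-\bar g_j)^2\}^{1/2}\le C\omega Z.
$$

Apply (A.1) to $\bar g_j$ and the Cauchy–Schwarz inequality to $g_j-\bar g_j$. Since $m\le2/h$ and $R(t)^{1/2}\le R(t)/h\le D(t)/(2h)$, we obtain

$$
|\mathrm{Cov}_t(f,g)|\le C\{mD(t)+R(t)^{1/2}\}\omega Z\le CD(t)\,\omega Z/h.
$$

Comparison with (A.4) gives $Z\ge ch/\omega$. $\square$

**Lemma A.3.** *Let $T$ be a finite tree with root $t_0$. Suppose that every internal node has $R>h^2$ and a weakly greedy split. For $u>0$, the leaves $t$ with $Q_{t_0}(t)<e^{-u}$ have total $Q_{t_0}$-mass at most*

$$
2\exp\big(-c\,u\,h^{2-2\beta}/M^2\big)+Ch^{-6}e^{-cu}.
$$

**Proof.** Draw $X\sim Q_{t_0}$ and follow its branch $t_0\supset t_1\supset\cdots$. By (A.2) and (2.3), each ratio $Q(t_{i+1})/Q(t_i)$ is at least $h^4/B^2$. Let $\Pi_0$ be the product of these ratios over the proxy splits. For $j\in S$, let $\Pi_j$ be their product over the direct splits on variable $j$. If the leaf has mass below $e^{-u}$, then either $\Pi_0<e^{-u/2}$, or $\Pi_j<e^{-u/(2s)}$ for some $j\in S$.

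*Proxy splits.* Let $N_i$ count the proxy splits among the first $i$ splits, and let $N$ be their total number. By Lemma A.2 and the inequality $(1-x)e^x\le1$, the process

$$
\{\bar\Phi+\Phi(t_i)\}\exp\{\kappa N_i/(2\bar\Phi)\}
$$

is a supermartingale. Hence $\mathrm E\exp\{\kappa N/(2\bar\Phi)\}\le2$.

At every split, the reciprocal of the ratio $Q(t_{i+1})/Q(t_i)$ has conditional mean $2$. It follows that $\mathrm E(2^{-N}\Pi_0^{-1})=1$. Treating the cases $N>u/4$ and $N\le u/4$ separately, Markov's inequality gives

$$
Q_{t_0}(\Pi_0<e^{-u/2})\le2\exp\{-\kappa u/(8\bar\Phi)\}+e^{-u/4}.
$$

*Direct splits.* Suppose that $\Pi_j<e^{-u/(2s)}$, and let $t$ be the node of the last direct split on $j$. Since $V_j$ is nonincreasing along a branch, all earlier splits on $j$ were direct. Thus

$$
V_j(t)>\frac{h^2}{2B^3},\qquad\frac{Q_j(I_j(t))}{Q_j(I_j(t_0))}<B^2h^{-4}e^{-u/(2s)}. \tag{A.6}
$$

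Condition on $X_{-j}$, which confines $X$ to a line. The maximal nodes that satisfy (A.6) and meet this line have disjoint $j$th sides. There are at most $2B^3h^{-2}$ of them, because $\mathrm{TV}(f_j)\le1$. Since $X_j$ is independent of $X_{-j}$ under $Q_{t_0}$,

$$
Q_{t_0}(\Pi_j<e^{-u/(2s)})\le2B^5h^{-6}e^{-u/(2s)}.
$$

Adding these bounds proves the lemma. $\square$

### A.2. Deviation Inequalities

All constants in this section are absolute.

**Lemma A.4.** *(a) If $|Y|\le1$, then with probability at least $1-1/n$, inequality (2.5) holds for all the stated $L$, $g$ and $\ell$.*

*(b) Suppose that $p=2$ and $X$ has a Lebesgue density. Let $H$ be a rectangle with $nP(H)\le32\nu$, where $\nu\ge2$. Let $W$ be a function of $(X,Y)$ with $|W|\le1$, and put $\lambda'=(\log\nu)/n$. With probability at least $1-1/(3\nu)$, every rectangle $t\subset H$ satisfies*

$$
|(P_n-P)(W1_t)|\le C\big[\{\lambda'P(W^21_t)\}^{1/2}+\lambda'\big].
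$$

**Proof.** For a fixed function $\ell$ with $|\ell|\le4$, Bernstein's inequality gives

$$
|(P_n-P)\ell|\le C\{(xP\ell^2/n)^{1/2}+x/n\} \tag{A.7}
$$

with probability at least $1-2e^{-x}$.

(a) For each $j$, delete from the real line the quantiles of $X_j$ of orders $1/n,\dots,(n-1)/n$. At most $n$ open intervals remain, each of probability at most $1/n$. Call the corresponding subsets of the cube slabs. By (A.7), all slabs have empirical probability at most $C\lambda$, except with probability $1/(2n)$.

Given $g\in\mathcal G_L$, round each threshold down to a quantile or to $-\infty$, and round each leaf value to a multiple of $1/n$. The resulting function $g'$ is within $1/n$ of $g$ outside at most $L-1$ slabs. The corresponding functions $\ell$ and $\ell'$ therefore satisfy

$$
(P+P_n)|\ell-\ell'|\le CL\lambda,\qquad P\ell'^2\le P\ell^2+CL\lambda .
$$

There are at most $(np)^{CL}$ possible functions $g'$. Apply (A.7) with $x$ a large multiple of $L\log(np)$, and take a union bound over $g'$ and $L$.

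(b) In each of the two directions, cut $H$ into $\lceil32\nu\rceil$ slabs of probability at most $1/n$. This grid determines $O(\nu^4)$ rectangles. Every rectangle in $H$ differs from one of them, or from the empty set, only within four slabs. Apply (A.7), with $x$ a large multiple of $\log\nu$, to the indicators of the slabs and to $W1_t$ for the grid rectangles $t$. Conclude as in (a). $\square$

**Lemma A.5.** *Let $\hat G$ and $G$ be computed from a response $W$ with $|W|\le1$. Suppose that, for some $\epsilon>0$, both children $u$ of a split satisfy*

$$
\max\{|(P_n-P)1_u|,\ |(P_n-P)(W1_u)|\}\le\epsilon P(u)^{1/2}+\epsilon^2.
$$

*Then $|\hat G-G|\le24\epsilon$.*

**Proof.** For a child $u$, put $q=P(u)^{1/2}$ and $\hat q=P_n(u)^{1/2}$. Let $\mu$ and $\hat\mu$ be the population and sample means of $W$ on $u$, set to zero when undefined. The hypothesis gives $|\hat q-q|\le2\epsilon$ and

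$$
\hat q^2|\hat\mu-\mu|=|(P_n-P)\{(W-\mu)1_u\}|\le2\epsilon\hat q+6\epsilon^2.
$$

Since $|\hat\mu-\mu|\le2$, considering the cases $\hat q\ge\epsilon$ and $\hat q<\epsilon$ gives $\hat q|\hat\mu-\mu|\le8\epsilon$.

The weight in (2.1) is $\Omega(\hat q',\hat q'')$, where $\Omega(x,y)=xy/(x^2+y^2)^{1/2}$. This function is at most $\min(x,y)$ and is 1-Lipschitz in each argument. Replacing the sample means by the population means therefore changes $\hat G$ by at most $16\epsilon$. Replacing the weight then changes it by at most $8\epsilon$. $\square$

## References

Biau, G., Devroye, L. and Lugosi, G. (2008). Consistency of random forests and other averaging classifiers. *J. Mach. Learn. Res.* **9**, 2015–2033.

Breiman, L. (2001). Random forests. *Mach. Learn.* **45**, 5–32.

Breiman, L., Friedman, J. H., Olshen, R. A. and Stone, C. J. (1984). *Classification and Regression Trees.* Wadsworth, Belmont, CA.

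Chi, C.-M., Vossler, P., Fan, Y. and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *Ann. Statist.* **50**, 3415–3438.

Gey, S. and Nédélec, E. (2005). Model selection for CART regression trees. *IEEE Trans. Inform. Theory* **51**, 658–670.

Ing, C.-K. (2020). Model selection for high-dimensional linear regression with dependent observations. *Ann. Statist.* **48**, 1959–1980.

Kahane, J.-P. (1969). Trois notes sur les ensembles parfaits linéaires. *Enseign. Math.* **15**, 185–192.

Klusowski, J. M. and Tian, P. M. (2024). Large scale prediction with decision trees. *J. Amer. Statist. Assoc.* **119**, 525–537.

Mazumder, R. and Wang, H. (2023). On the convergence of CART under sufficient impurity decrease condition. *Adv. Neural Inf. Process. Syst.* **36**.

Scornet, E., Biau, G. and Vert, J.-P. (2015). Consistency of random forests. *Ann. Statist.* **43**, 1716–1741.

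Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* **13**, 689–705.

Strobl, C., Boulesteix, A.-L., Kneib, T., Augustin, T. and Zeileis, A. (2008). Conditional variable importance for random forests. *BMC Bioinformatics* **9**, 307.

Tan, Y. S., Agarwal, A. and Yu, B. (2022). A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. *Proc. 25th International Conference on Artificial Intelligence and Statistics.*

Tan, Y. S., Klusowski, J. M. and Balasubramanian, K. (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

Tropp, J. A. (2004). Greed is good: Algorithmic results for sparse approximation. *IEEE Trans. Inform. Theory* **50**, 2231–2242.

Xu, Z., Cai, Y. and Tan, Y. S. (2026). On stopping rules and spatial adaptation for CART. arXiv:2608.15649.
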